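# Exactly Opposite Gradients and a Sharp Threshold for Shrinking Ascent Regions in Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated-backpropagation update can increase the loss of a looped network. For a normalized hierarchical loop with $m$ low-level iterations per cycle, a recent theorem shows that this happens with probability $\Theta((m2^{-m})^5)$ near a critical set. That theorem needs planar states, symmetric data, and an exact moment equation. We determine the local geometry in every state dimension $d\ge2$, under conditions that hold on open sets of data distributions. The outcome depends on a sharp threshold for the ratio of the two weight norms. Above it, the rescaled ascent region converges to an explicit ellipsoid in each fiber, and its probability is asymptotic to $\Lambda_0(m2^{-m})^\nu$. We compute $\Lambda_0$, with $\nu=5$ for $d=2$ and $\nu=2d^2-2$ for $d\ge3$. Below the threshold, the ascent probability stays bounded away from zero. For $d\ge3$ and for symmetric planar tasks, the two gradients are exactly opposite at some parameter point at every large finite depth. Among symmetric tasks close to those studied earlier, the threshold vanishes precisely when the moment equation holds.

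## 1 Introduction

Looped networks apply the same modules many times (Dehghani et al., 2019; Geiping et al., 2025). Hierarchical versions run a fast low-level loop inside each cycle of a slow high-level loop, and they are trained by differentiating only part of this computation (Wang et al., 2025; 2026). The truncated gradient may then have a negative inner product with the full gradient. The parameters where this occurs form the *ascent region*.

Anonymous (2026, Theorem 3.2) determined the size of this region in a solvable model with two trainable $2\times2$ matrices. Near a critical set of the infinite-depth loss, it has thickness $\Theta(m2^{-m})$ and initialization probability $\Theta((m2^{-m})^5)$. It also contains points at which the gradient cosine tends to $-1$. The proof uses angle coordinates on the circle, and the data must be symmetric and satisfy one exact moment equation. An arbitrarily small change of the task can violate that equation. The theorem therefore leaves open whether greater depth makes ascent rare in higher dimensions, or on any open set of tasks.

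We answer both questions for the same architecture and the same truncation. Instead of tuning the data to make the identity critical, we move the reference point to a critical point of a one-layer loss. An expansion of the low equilibrium on the sphere then reduces the rescaled alignment to an explicit quadratic polynomial. Its quadratic part decides whether the ascent region shrinks, and its linear part fixes the size of the region when it does.

Our contributions are as follows. ♠ **An exact law in every dimension.** We obtain the limiting shape of the ascent region, the leading constant of its probability, and the limiting distribution of the cosine on it. Every cosine level in $(-1,0)$ is exceeded in severity on a positive fraction of the region, and exact opposition occurs at finite depth (Theorem 3.3). ♥ **A sharp threshold.** Ascent becomes exponentially rare above a critical norm ratio and persists below it. Both behaviors occur on open sets of tasks in every dimension (Theorem 4.2). ♣ **The role of the moment equation.** We recover the planar theorem with a closed-form constant. Its moment equation can be dropped on any fixed patch, but among nearby symmetric tasks it is necessary for the conclusion to hold at all norm ratios (Corollary 4.3).

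## 2 Preliminaries

### 2.1 Forward computation and gradients

Fix $d\ge2$ and $C\ge2$ cycles. A task is a distribution of triples $(x,z,y)$ of unit vectors in $\mathbb R^d$. The parameter is $\theta=(A,B)\in\mathbb R^{d\times d}\times\mathbb R^{d\times d}$. Write $N(v)=v/\|v\|$, and start from $h_0=x$ and $l_0=z$. Cycle $c$ obtains $l_c$ from $l_{c-1}$ by a group of $m$ low updates, and then performs one high update:

$$
l\leftarrow N\big(B(l+h_{c-1})\big)\quad(m\text{ times}),\qquad h_c=N\big(A(h_{c-1}+l_c)\big).\tag{1}
$$

The objective is $F_m(\theta)=\mathbb E[1-\langle h_C,y\rangle]$. For $d=2$ this is the model of Anonymous (2026), with general data.

Let $\widetilde F_m(A,B_1,\dots,B_C)$ be the loss when group $c$ uses its own copy $B_c$. Truncation stops the gradient at $l_1$, which removes the derivative in $B_1$. The full and truncated gradients are therefore

$$
g_{\mathrm F,m}=\Big(\nabla_A\widetilde F_m,\ \sum_{c=1}^C\nabla_{B_c}\widetilde F_m\Big),\qquad
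g_{\mathrm T,m}=\Big(\nabla_A\widetilde F_m,\ \sum_{c=2}^C\nabla_{B_c}\widetilde F_m\Big),\tag{2}
$$

evaluated at $B_1=\dots=B_C=B$. The alignment is $D_m=\langle g_{\mathrm F,m},g_{\mathrm T,m}\rangle$, and the ascent region is $\{D_m<0\}$. Matrices carry the Frobenius inner product, and $L^*$ is the adjoint of a linear operator $L$ on matrices. Throughout,

$$
p=2^{-m},\qquad s=mp,\qquad r_C=(C-1)/C .
$$

### 2.2 Reference point and data moments

At $B=\mathrm I$, each low update halves the angle between $l$ and $h$. The infinite-depth output is then $N(A^Cx)$. This leads to the one-layer loss

$$
\Phi(W)=\mathbb E[1-\langle N(Wx),y\rangle].
$$

Fix a reference matrix $A_*$ with $|\det A_*|=1$, and put $W_*=A_*^C$. Set $x_0=z$ and $x_c=N(A_*^{c-1}x)$ for $1\le c\le C$. In the limit, $(x_{c-1},x_c)$ are the low and high states entering cycle $c$. We use two tangent vectors at $x_c$:

- $a_c$ is the gradient at $h=x_c$ of $h\mapsto-\langle N(A_*^{C-c+1}h),y\rangle$.
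- $w_c$ points along the shortest arc to $x_{c-1}$, and its length is the length of that arc.

Let $M$ be the Hessian of $Y\mapsto\Phi(W_*(\mathrm I+Y))$ at $Y=0$. Define an operator $\Gamma$, self-adjoint operators $H$ and $Q_c$, and matrices $f_c$ by

$$
\begin{aligned}
\Gamma Y&=\sum_{k=0}^{C-1}A_*^{-k}YA_*^{k},& \langle V,Q_cV\rangle&=-4\,\mathbb E\big[\langle x_c,Vx_c\rangle\langle a_c,Vx_c\rangle\big],\\
H&=\Gamma^*M\Gamma,& f_c&=\tfrac12\,\mathbb E\big[a_cw_c^\top-\langle a_c,w_c\rangle x_cx_c^\top\big].
\end{aligned}\tag{3}
$$

The subscripts $\mathrm F$ and $\mathrm T$ denote sums over $c\ge1$ and $c\ge2$. For example, $Q_{\mathrm T}=Q_2+\dots+Q_C$.

Let $\mathcal T$ be the space of traceless matrices. Let $\mathcal V=\mathcal T$ if $d\ge3$, and let $\mathcal V$ be the symmetric traceless matrices if $d=2$. Put

$$
\nu=\dim\mathcal T+\dim\mathcal V=\begin{cases}5,&d=2,\\ 2d^2-2,&d\ge3.\end{cases}
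$$

When $W_*$ is critical for $\Phi$, the operator $H$ maps into $\mathcal T$, each $Q_c$ maps into $\mathcal V$, and $f_c\in\mathcal V$ (Appendix A.1). We take inverses and determinants on these spaces.

**Assumption 2.1 (Nondegenerate reference).**

- (A1) The norms $\|x_{c-1}+x_c\|$, $1\le c\le C$, are almost surely at least a fixed positive constant.
- (A2) $\nabla\Phi(W_*)=0$.
- (A3) $H$ is invertible on $\mathcal T$, and $Q_{\mathrm F}$ is invertible on $\mathcal V$.
- (A4) $b:=f_{\mathrm T}-Q_{\mathrm T}Q_{\mathrm F}^{-1}f_{\mathrm F}\ne0$.

Condition (A2) is an equation for $A_*$, and the other three conditions are open. Under (A3), $\Gamma$ is invertible, and we set

$$
P_0=\mathrm{Id}-(\Gamma^*)^{-1}\ \text{ on }\mathcal T,\qquad P_1=Q_{\mathrm T}Q_{\mathrm F}^{-1}\ \text{ on }\mathcal V .
$$

### 2.3 Local coordinates

For $d=2$, let $\mathsf R_\varphi$ be the rotation by $\varphi$. Let $\gamma=(\alpha,\beta,\varphi)$, with $\alpha,\beta>0$ and $|\varphi|<\varepsilon$ for a small fixed $\varepsilon$. For $d\ge3$, let $\gamma=(\alpha,\beta)$ and read every rotation as $\mathrm I$. For $n=(U,V)\in\mathcal T\times\mathcal V$, define

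$$
\theta(\gamma,n)=\iota_\varphi\big(\alpha A_*(\mathrm I+U),\ \beta(\mathrm I+V)\big),\qquad
\iota_\varphi(Y,Y')=(Y\mathsf R_\varphi,\ \mathsf R_{-2\varphi}Y'\mathsf R_\varphi).\tag{4}
$$

The map $\iota_\varphi$ is an isometry. The points with $n=0$ form a critical set $\mathcal M$ of the infinite-depth loss, of codimension $\nu$. In these coordinates, Lebesgue measure is $\mu(\mathrm d\gamma)\,\mathrm dn$, where

$$
\mu(\mathrm d\gamma)=\begin{cases}2\sqrt2\,(\alpha\beta)^3\,\mathrm d\alpha\,\mathrm d\beta\,\mathrm d\varphi,&d=2,\\ d\,(\alpha\beta)^{d^2-1}\,\mathrm d\alpha\,\mathrm d\beta,&d\ge3.\end{cases}\tag{5}
$$

Fix a compact set $\Omega$ of values of $\gamma$ with nonempty interior. We work in

$$
\mathcal U=\{\theta(\gamma,n):\gamma\in\Omega,\ \|n\|\le\delta\},
$$

where $\delta>0$ is small and independent of $m$. On $\mathcal U$, the norm $\|n\|$ is comparable to $\operatorname{dist}(\theta,\mathcal M)$. The initialization $\theta_0$ has a bounded density $\rho$ whose restriction to $\mathcal U$ is continuous and positive at the points of $\mathcal M\cap\mathcal U$. We call $t=\beta/\alpha$ the *norm ratio*.

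## 3 Exactly Opposite Gradients Inside an Ellipsoid

We first expand both gradients on the whole of $\mathcal U$. The main theorem reads the geometry of ascent from this expansion, and a correction then removes its constant term.

### 3.1 Both gradients near the critical set

Introduce the rescaled variable $\zeta=(\xi,\eta)\in\mathcal T\times\mathcal V$ by

$$
\xi=\frac{H(U+V)}{s},\qquad \eta=\frac{Q_{\mathrm F}V}{s}+f_{\mathrm F}.\tag{6}
$$

Define two affine fields:

$$
G_{\mathrm F}(\zeta)=\big(tA_*^{-\top}\xi,\ \xi+\eta\big),\qquad
G_{\mathrm T}(\zeta)=\big(tA_*^{-\top}\xi,\ P_0\xi+P_1\eta+b\big).
$$

**Proposition 3.1 (Uniform expansion).** *Under Assumption 2.1, for $j\in\{\mathrm F,\mathrm T\}$ and all large $m$,*

$$
\frac\beta s\,\iota_\varphi^{-1}g_{j,m}\big(\theta(\gamma,n)\big)=G_j(\zeta)+O\Big(\big(m^{-1}+\|n\|\big)\big(1+\|\zeta\|\big)\Big)\tag{7}
$$

*uniformly on $\mathcal U$. Where $\|n\|=O(s)$, the output $h_C$ is within $O(p)$ of its infinite-depth limit.*

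The vector $b$ is the rescaled truncated gradient at the zero of the rescaled full gradient. The limiting alignment is

$$
\langle G_{\mathrm F},G_{\mathrm T}\rangle=S_t(\zeta)+\langle\xi+\eta,b\rangle,\qquad
S_t(\zeta)=t^2\|A_*^{-\top}\xi\|^2+\langle\xi+\eta,\ P_0\xi+P_1\eta\rangle.\tag{8}
$$

We also write $S_t$ for the self-adjoint operator of this quadratic form. Define

$$
t_*=\inf\{t>0:S_t\succ0\},\qquad \inf\emptyset=\infty .
$$

**Lemma 3.2 (The threshold).** *The threshold $t_*$ is finite if and only if $\operatorname{Sym}P_1=(P_1+P_1^*)/2$ is positive definite. In that case, $S_t\succ0$ for $t>t_*$, and $S_t$ takes a negative value for $0<t<t_*$. If also $d\ge3$, then*

$$
t_*=\max_{0\ne\xi\in\mathcal T}\frac{\|(\operatorname{Sym}P_1)^{-1/2}(P_0-P_1)\xi\|}{2\,\|A_*^{-\top}\xi\|}.
$$

The high block is unaffected by truncation, so it contributes a nonnegative term to the alignment. By scale invariance, the relative weight of that term is $t^2$. The threshold marks the weight at which it compensates for the distortion of the low block.

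### 3.2 Shrinking and persistent reversal

For $\tau\in(-1,0]$, let

$$
\mathcal E_{t,\tau}=\{\zeta:\langle G_{\mathrm F},G_{\mathrm T}\rangle<\tau\|G_{\mathrm F}\|\,\|G_{\mathrm T}\|\}.
$$

Suppose $S_t\succ0$, and put $\mathbf b=(b,b)$. By (8), $\mathcal E_{t,0}$ is an ellipsoid with center $-\frac12S_t^{-1}\mathbf b$ and volume

$$
\operatorname{vol}\mathcal E_{t,0}=\frac{\omega_\nu}{\sqrt{\det S_t}}\Big(\tfrac14\langle\mathbf b,S_t^{-1}\mathbf b\rangle\Big)^{\nu/2},\tag{9}
$$

where $\omega_\nu$ is the volume of the unit ball in $\mathbb R^\nu$.

We call a planar task and its reference *symmetric* if $A_*$ is diagonal and the task is invariant under applying $\operatorname{diag}(1,-1)$ to $x$, $z$ and $y$ together.

**Theorem 3.3 (Exact geometry of ascent).** *Let Assumption 2.1 hold, and let $\delta>0$ be sufficiently small.*

**(i) Shrinking reversal.** *Suppose $t>t_*$ throughout $\Omega$. There is a constant $K_0$ such that the following hold for all large $m$.*

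- *Every point of $\mathcal U$ with $\|n\|\ge K_0s$ has $D_m>0$.*
- *For each $\gamma\in\Omega$, the ascent region in the variable $\zeta$ lies between the dilates of $\mathcal E_{t,0}$ about its center by the factors $1\pm K_0/m$.*

*Moreover, for every $\tau\in(-1,0]$,*

$$
\Pr\{\theta_0\in\mathcal U:\ D_m<\tau\|g_{\mathrm F,m}\|\,\|g_{\mathrm T,m}\|\}=\big(\Lambda_\tau+o(1)\big)(m2^{-m})^\nu,\tag{10}
$$

*where*

$$
\Lambda_\tau=\frac1{|\det H|\,|\det Q_{\mathrm F}|}\int_\Omega\rho(\theta(\gamma,0))\,\operatorname{vol}\mathcal E_{t,\tau}\ \mu(\mathrm d\gamma)\in(0,\infty).\tag{11}
$$

*For $\tau=0$ and $\rho$ Lipschitz on $\mathcal U$, the term $o(1)$ is $O(1/m)$.*

**(ii) Persistent reversal.** *Suppose $S_t$ takes a negative value for some $\gamma$ in the interior of $\Omega$. This holds if $t<t_*<\infty$ at that point. Then*

$$
\liminf_{m\to\infty}\Pr\{\theta_0\in\mathcal U:D_m(\theta_0)<0\}>0 .
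$$

**(iii) Exact opposition.** *Fix $\lambda>0$ with $P_1+\lambda\,\mathrm{Id}$ invertible. For all large $m$ there is $n_m=O(s)$ with the following property. If $d\ge3$, or in the symmetric planar case,*

$$
g_{\mathrm T,m}=-\lambda\,g_{\mathrm F,m}\ne0
$$

*at $\theta(\gamma,n_m)$ for all $\alpha,\beta>0$, with $\varphi=0$. In the other planar cases, the cosine at these points is $-1+O(m^{-2})$ for fixed $\alpha,\beta$.*

Given ascent, the cosine has limiting distribution function $\Lambda_\tau/\Lambda_0$. Since this is positive for every $\tau>-1$, reversal of any prescribed severity occupies a nonvanishing share of the ascent region. A constant density turns (10) into a volume asymptotic. This gives the order $\Theta(s^\nu)$ for all densities bounded above and below near $\mathcal M\cap\mathcal U$, without continuity.

The exponent five has a planar origin. For $d=2$, the isometries $\iota_\varphi$ are local symmetries of the infinite-depth loss and supply a third flat direction. For $d\ge3$, only the two scale directions are flat. The proof is in Appendix A.6.

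### 3.3 A correction in every dimension

Anonymous (2026, Theorem 3.3) removed the factor $m$ from the planar thickness by compensating for the leading omitted term. Their idea extends once the correction accounts for the curvature operators $Q_c$. Define

$$
g_{\mathrm{corr},m}=g_{\mathrm T,m}-\frac s\beta\,\iota_\varphi(0,b).
$$

**Theorem 3.4 (Corrected ascent region).** *In the setting of Theorem 3.3(i), every point of $\mathcal U$ with $\langle g_{\mathrm F,m},g_{\mathrm{corr},m}\rangle\le0$ has $\|\zeta\|=O(1/m)$. These points have initialization probability $O(2^{-\nu m})$.*

## 4 Which Tasks Have a Shrinking Ascent Region?

We now show that both regimes occur robustly, and we locate the earlier planar tasks among them.

### 4.1 Open sets of tasks in every dimension

**Proposition 4.1 (Identity reference).** *If Assumption 2.1 holds with $A_*=\mathrm I$, then $P_0=r_C\,\mathrm{Id}$, $P_1=r_C\,\mathrm{Id}$, $b=-r_Cf_1$, and $t_*=0$. The ellipsoid $\mathcal E_{t,0}$ has center $(0,f_1/2)$ and volume*

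$$
\omega_\nu\Big(\frac{\|f_1\|}2\Big)^\nu\times
\begin{cases}\dfrac{r_C^{3/2}}{t^2\sqrt{t^2+r_C}},&d=2,\\[2mm] (\sqrt{r_C}/t)^{d^2-1},&d\ge3.\end{cases}
$$

We compare tasks in the weak topology, among those supported on $\{\|x+z\|\ge c_0\}$ for a fixed $c_0>0$.

**Theorem 4.2 (Both regimes are robust).** *Let $d\ge2$ and $C\ge2$.*

**(a)** *Fix a unit vector $z$ and any input distribution whose support has nonempty interior in the sphere and omits $-z$. Some continuous target $y(x)$ satisfies Assumption 2.1 with $A_*=\mathrm I$.*

**(b)** *Suppose a task satisfies Assumption 2.1 with $A_*=\mathrm I$. Every sufficiently close task satisfies it with a locally unique $A_*$ near $\mathrm I$ and with $t_*<\infty$. Both $A_*$ and $t_*$ are continuous in the task. Thus, for each fixed $\Omega$, Theorem 3.3(i) holds on a neighborhood of the original task.*

**(c)** *If Assumption 2.1 holds with a symmetric positive definite $A_*\ne\mathrm I$, then $t_*>0$. In every dimension, a nonempty open set of tasks has $0<t_*<\infty$.*

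A task in the last open set shows both regimes along one critical set. Rescaling $B$ changes no prediction, yet it moves the parameters from one regime to the other.

### 4.2 The planar tasks and their moment equation

Anonymous (2026) take $(x,z,y)=(e(X),e(0),e(\kappa X))$. Here $e(X)=(\cos X,\sin X)^\top$, $\kappa\in(0,1)$, and $X$ is symmetric with $|X|\le a_0<\pi$. Put $\sigma=\sin((1-\kappa)X)$ and $\chi=\cos((1-\kappa)X)$, and let

$$
B_0=\mathbb E[2X\sigma\cos2X],\qquad J=\mathbb E[\sigma\sin4X],\qquad K=\mathbb E[\chi\sin^22X],
$$

$$
M_2=\begin{pmatrix}\mathbb E\chi&\mathbb E[\chi\cos2X]\\ \mathbb E[\chi\cos2X]&\mathbb E[\chi\cos^22X]-J\end{pmatrix}.
$$

Their hypothesis is

$$
\mathbb E[\sigma\sin2X]=0,\qquad B_0\ne0,\qquad J>0,\qquad K+J>0,\qquad M_2\succ0.\tag{12}
$$

**Corollary 4.3 (The planar case).** *Under (12), Assumption 2.1 holds with $A_*=\mathrm I$, and*

$$
\Lambda_0=\frac{\pi^2\,r_C^{3/2}\,|B_0|^5}{480\,C^8J^2(K+J)\det M_2}\int_\Omega\frac{\rho(\theta(\gamma,0))\,\alpha^6\beta}{\sqrt{\beta^2+r_C\alpha^2}}\,\mathrm d\alpha\,\mathrm d\beta\,\mathrm d\varphi .\tag{13}
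$$

*For every sufficiently close symmetric distribution of $X$, the threshold $t_*$ is finite. It equals zero if and only if $\mathbb E[\sigma\sin2X]=0$.*

This recovers the earlier theorem, whose centers are the centers of our ellipsoids to leading order.

For a concrete case, let $X$ be uniform on $[-a,a]$ and $\kappa=1/2$. Anonymous (2026, Appendix A.1) certify that (12) holds at a simple zero $a_0\approx2.3005$ of the first moment in (12). For every $a\ne a_0$ close enough to $a_0$, we obtain $0<t_*<\infty$. Greater depth then fails to make ascent rare at sufficiently small norm ratios.

## 5 Related Work

**Truncated backpropagation in looped networks.** Truncation goes back to Williams & Peng (1990), and Aicher et al. (2020) control its bias under geometric decay. Schiller & Müller (2026) bound the error from both ends of the context window and deduce positive alignment when the truncated gradient exceeds that bound. Shalev Merin (2026) measures the omitted gradient in looped language models. We study the complementary regime in which the gradient is as small as its error.

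The closest work is Anonymous (2026). The model, the truncation, the scale $m2^{-m}$, its explanation as $m$ contributions of equal order, and the idea of a signed correction all come from that paper. We know of no later strengthening of its main theorem.

**Descent conditions and block weights.** Grazzi et al. (2020) bound the error of differentiating through contractive iterations. Geng et al. (2021) and Fung et al. (2022) give sufficient conditions under which approximate implicit gradients yield descent. Anonymous (2026, Proposition B.4) finds a threshold for a block weight over an affine family of targets. Lemma 3.2 uses the same type of eigenvalue argument, with the task fixed and the parameters varying. That the norm of a scale-invariant weight acts through an effective learning rate is well known (Arora et al., 2019).

## 6 Conclusion

In every dimension, a threshold on the norm ratio decides whether depth suppresses gradient reversal near the critical sets studied here. Above it, the ascent region has an ellipsoidal limit and an exact probability law. Below it, reversal survives at infinite depth.

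These results are local. As in the planar case, the critical sets consist of saddles, and the probabilities concern initialization rather than training trajectories. We do not treat the ratio $t=t_*$ itself, or the case in which $\operatorname{Sym}P_1$ is singular and positive semidefinite and $S_t$ takes no negative value.

# Appendices

## A Proofs for the Local Geometry

Constants may depend on the task, $d$, $C$, $A_*$ and $\Omega$, but never on $m$ or the sample. We write $\Pi_h=\mathrm I-hh^\top$ and $\mathsf J=\mathsf R_{\pi/2}$. The maps $\Pi_{\mathcal T}$ and $\Pi_{\mathcal V}$ are orthogonal projections. The *reference point* is $(A_*,\mathrm I,\dots,\mathrm I)$.

### A.1 Moment identities and the volume element

The function defining $a_c$ is homogeneous of degree zero, so $a_c\perp x_c$. Differentiate $\Phi(A_*^{C-c+1}(\mathrm I+Y)A_*^{c-1})$ at $Y=0$ and use (A2). This gives

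$$
\mathbb E[a_cx_c^\top]=0.\tag{14}
$$

Polarizing (3) now gives $Q_c\mathrm I=0$. Also $\operatorname{tr}f_c=0$.

For $d=2$, we have $\langle a_c,\mathsf Jx_c\rangle x_c=-\mathsf Ja_c$. Hence

$$
\mathbb E[\langle a_c,\mathsf Jx_c\rangle x_cx_c^\top]=0,\tag{15}
$$

and polarization gives $Q_c\mathsf J=0$. In the plane $a_c$ and $w_c$ are parallel, so $f_c$ is symmetric. Thus, in every dimension, $Q_c$ vanishes on $\mathcal V^\perp$ and maps into $\mathcal V$, and $f_c\in\mathcal V$.

Scale invariance of $\Phi$ and (A2) give $M\mathrm I=0$. Both $\Gamma$ and $\Gamma^*$ preserve $\mathcal T$ and send $\mathrm I$ to $C\mathrm I$. Therefore $H$ maps into $\mathcal T$, and (A3) makes $\Gamma$ invertible.

Next consider the chart (4). The map $(\alpha,U)\mapsto\alpha(\mathrm I+U)$ is injective, with Jacobian $\sqrt d\,\alpha^{d^2-1}$. Multiplication by $A_*$ or by a rotation preserves volume. This proves (5) for $d\ge3$.

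For $d=2$, write $B=\beta\mathsf R_{-\varphi}+\beta\mathsf R_{-2\varphi}V\mathsf R_\varphi$. The first term lies in $\operatorname{span}(\mathrm I,\mathsf J)$ and has area element $2\beta\,\mathrm d\beta\,\mathrm d\varphi$. The second lies in $\mathcal V$ and contributes $\beta^2\,\mathrm dV$. So $B$ determines $(\beta,\varphi,V)$, and $A$ then determines $(\alpha,U)$. The Jacobian is block triangular and equals $2\beta^3\cdot\sqrt2\,\alpha^3$.

### A.2 Uniform convergence

**Lemma A.1.** *On a fixed neighborhood of the reference point, $\widetilde F_m$ converges to an analytic function $\widetilde F_\infty$ that does not depend on $z$. Every derivative of fixed order converges uniformly at rate $O((3/4)^m)$. For large $m$, the norms $\|l+h\|$ along all trajectories are bounded below. If $\|B_c-\mathrm I\|\le1/m$ for all $c$, the error in $h_C$ is $O(p)$.*

*Proof.* Extend $N$ holomorphically by $N(v)=v/(v^\top v)^{1/2}$ near real nonzero vectors, and let $\psi(l;h,B)=N(B(l+h))$. For a real unit vector $\bar h$,

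$$
\psi(\bar h;\bar h,\mathrm I)=\bar h,\qquad D_l\psi(\bar h;\bar h,\mathrm I)=\tfrac12\Pi_{\bar h}.
$$

By compactness there is a radius $r_0>0$ with the following property. For $(h,B)$ in a complex neighborhood of $(\bar h,\mathrm I)$ of fixed size, $\psi(\cdot;h,B)$ is a $3/4$-contraction of the closed complex ball of radius $r_0$ about $\bar h$ into itself. Its fixed point $l_*(h,B)$ is a uniform limit of holomorphic iterates, so it is holomorphic. Also $l_*(\bar h,\mathrm I)=\bar h$.

Let $\bar l$ be a real unit vector with $\|\bar l+\bar h\|$ bounded below. At $B=\mathrm I$ each update halves the angle, so a fixed number $j_0$ of updates brings $\bar l$ within $r_0/2$ of $\bar h$. By compactness, every complex $(l,h,B)$ in a neighborhood of $(\bar l,\bar h,\mathrm I)$ of fixed size reaches the contraction ball after $j_0$ holomorphic updates. On that neighborhood, the group output is $l_*(h,B)+O((3/4)^m)$, and $l+h$ stays away from zero.

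By (A1), this applies to $(\bar l,\bar h)=(x_{c-1},x_c)$. Induct over the $C$ cycles, shrinking the parameter neighborhood finitely many times. For large $m$, the output $h_C$ is holomorphic on a complex neighborhood independent of $m$ and of the sample. It is within $O((3/4)^m)$ of the output obtained from the cycle maps $h\mapsto N(A(h+l_*(h,B_c)))$. Expectations and Cauchy's estimates give convergence of the derivatives.

For the last claim, let $\epsilon_j$ be the distance to $l_*$ after $j$ updates in a group. Then $\epsilon_j=O((3/4)^j)$. For $j\ge j_0$, Taylor's theorem gives

$$
\epsilon_{j+1}\le\big(\tfrac12+O(\|B_c-\mathrm I\|)+O(\epsilon_j)\big)\epsilon_j .
$$

The two error terms have bounded sum over $j\le m$, so $\epsilon_m=O(p)$. The $C$ limiting cycle maps are Lipschitz, and the claim follows. ∎

### A.3 The limiting loss to second order

Let $B=\mathrm I+V$, let $h$ be a unit vector, and put $l=l_*(h,B)$ and $\varrho=\|B(l+h)\|$. The fixed-point equation $B(l+h)=\varrho l$ gives

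$$
(\varrho\mathrm I-B)(l+h)=\varrho h .
$$

Since $l$ is a unit vector and $l-h=O(\|V\|)$, we have $\langle l-h,h\rangle=O(\|V\|^2)$. Hence $\varrho=2+2\langle h,Vh\rangle+O(\|V\|^2)$. It follows that $l+h$ is a positive multiple of

$$
\Big(\mathrm I-\frac V{\varrho-1}\Big)^{-1}h=(\mathrm I-V)^{-1}\big(h-2\langle h,Vh\rangle Vh\big)+O(\|V\|^3).\tag{16}
$$

Take $A=A_*(\mathrm I+U)$ and $B_c=\mathrm I+V_c$, with arbitrary small matrices $U$ and $V_c$. Up to cubic terms, cycle $c$ adds $-2\langle h,V_ch\rangle V_ch$ to its input, applies $A(\mathrm I-V_c)^{-1}$, and normalizes.

The added vector is of second order. By the definition of $a_c$, it changes the loss by $\frac12\langle V_c,Q_cV_c\rangle$, up to cubic terms. The ordered product of the $C$ matrices $A(\mathrm I-V_c)^{-1}$ is $W_*(\mathrm I+Y)$ plus second-order terms, where

$$
Y=\sum_{c=1}^CA_*^{-(c-1)}(U+V_c)A_*^{c-1}.
$$

By (A2), those second-order terms affect $\Phi$ only at third order. Therefore

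$$
\widetilde F_\infty=\Phi(W_*)+\tfrac12\langle Y,MY\rangle+\tfrac12\sum_{c=1}^C\langle V_c,Q_cV_c\rangle+O\big(\|(U,V_1,\dots,V_C)\|^3\big).\tag{17}
$$

Differentiate this analytic expansion and then set every $V_c=V$, so that $Y=\Gamma(U+V)$. To first order, the gradient in $U$ is $H(U+V)$, and $\nabla_A=A_*^{-\top}\nabla_U$. The sum of the gradients in the $V_c$ is $H(U+V)+Q_{\mathrm F}V$. The gradient in $V_1$ is

$$
MY+Q_1V=(\Gamma^*)^{-1}H(U+V)+Q_1V .
$$

Thus, at $(A_*(\mathrm I+U),\mathrm I+V)$,

$$
\begin{aligned}
g_{\mathrm F,\infty}&=\big(A_*^{-\top}H(U+V),\ H(U+V)+Q_{\mathrm F}V\big)+O(\|n\|^2),\\
g_{\mathrm T,\infty}&=\big(A_*^{-\top}H(U+V),\ P_0H(U+V)+Q_{\mathrm T}V\big)+O(\|n\|^2).
\end{aligned}\tag{18}
$$

The trace of $Q_c$ is $-4\mathbb E\langle a_c,x_c\rangle=0$. So $Q_{\mathrm F}$ is indefinite, and the directions $U=-V$ show that the critical point is a saddle.

### A.4 The finite-depth term

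**Lemma A.2.** *At the reference point, $\nabla_A\widetilde F_m=O(p)$ and $\nabla_{B_c}\widetilde F_m=sf_c+O(p)$.*

*Proof.* At $B_c=\mathrm I$, a group moves $l$ along the shortest arc toward $h$ and multiplies their angle by $p$. On compact sets of nonantipodal pairs, this map is within $O(p)$ of $(l,h)\mapsto h$ in $C^1$. Three facts follow from the chain rule.

- The states entering cycle $c$ are $(x_{c-1},x_c)+O(p)$.
- $\nabla_A\widetilde F_m=O(p)$, by (A2).
- The gradient of the sample loss in $l_c$, with $h_{c-1}$ held fixed, is $a_c/2+O(p)$ on tangent vectors. The factor $1/2$ arises because the high update acts on $h_{c-1}+l_c=2x_c+O(p)$.

Consider one group with high state $h$ and initial low state $\cos\vartheta\,h+\sin\vartheta\,u$, where $u\perp h$ is a unit vector. Put $w=\vartheta u$ and $\vartheta_j=2^{-j}\vartheta$. The state after $j$ updates and its unit tangent along the arc are

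$$
l^{(j)}=\cos\vartheta_j\,h+\sin\vartheta_j\,u,\qquad u_j=-\sin\vartheta_j\,h+\cos\vartheta_j\,u .
$$

Let $\Pi^\perp$ project onto $\{h,u\}^\perp$. A variation $V$ of $B_c$ injects $\Pi_{l^{(j)}}Vl^{(j)}$ at update $j$. The state Jacobian of update $i$ sends $u_{i-1}$ to $u_i/2$, and it multiplies $\{h,u\}^\perp$ by $1/(2\cos\vartheta_i)$. The variation of the group output is therefore

$$
\dot l=\sum_{j=1}^m2^{j-m}\Big[\langle u_j,Vl^{(j)}\rangle u_m+\Big(\prod_{i=j+1}^m\sec\vartheta_i\Big)\Pi^\perp Vl^{(j)}\Big].
$$

Take $\|V\|\le1$. The product is $1+O(4^{-j})$, and $u_m=u+O(p)$. Also $l^{(j)}=h+\vartheta_ju+O(4^{-j})$ and $u_j=u-\vartheta_jh+O(4^{-j})$. The bracket thus equals

$$
\Pi_hVh+2^{-j}\big(\Pi_hVw-\langle h,Vh\rangle w\big)+O(4^{-j}+p).
$$

Summing over $j$ gives

$$
\dot l=2\Pi_hVh+s\big(\Pi_hVw-\langle h,Vh\rangle w\big)+O(p).
$$

Substitute $h=x_c+O(p)$ and $w=w_c+O(p)$, pair with $a_c/2+O(p)$, and take expectations. The result is $\mathbb E\langle a_c,Vx_c\rangle+s\langle f_c,V\rangle+O(p)$. Its first term vanishes by (14). ∎

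### A.5 Proof of Proposition 3.1

First let $\alpha=\beta=1$ and $\varphi=0$. By Lemma A.1, the derivative of $g_{j,m}$ in $n$ differs from the linear part of (18) by $O((3/4)^m+\|n\|)$. Integrate from $n=0$, use Lemma A.2 for the initial value, and divide by $s$. The leading low block of the truncated gradient becomes

$$
P_0\xi+Q_{\mathrm T}V/s+f_{\mathrm T}=P_0\xi+P_1\eta+b .
$$

The other blocks are read off in the same way. The error is $O(m^{-1}+((3/4)^m+\|n\|)\|n\|/s)$. Since $\|n\|/s=O(1+\|\zeta\|)$ by (A3), this proves (7) in the present case.

Scaling the matrices by $\alpha$ and $\beta$ leaves all states unchanged. It divides the two gradient blocks by $\alpha$ and $\beta$, which gives the factor $t$ in (7).

It remains to handle $\varphi$ when $d=2$. If the angle between unit vectors $\hat l$ and $h$ is less than $\pi-2|\varphi|$, then

$$
N(\mathsf R_{-2\varphi}\hat l+h)=\mathsf R_{-\varphi}N(\hat l+h).
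$$

Lemma A.1 holds uniformly when $z$ is replaced by $\mathsf R_{2\varphi}z$ for small $\varphi$. After reducing $\varepsilon$, the angle condition therefore holds at every update.

Substitute $l=\mathsf R_{-2\varphi}\hat l$ in (1). The network with parameters $(\hat A\mathsf R_\varphi,\ \mathsf R_{-2\varphi}\hat B_c\mathsf R_\varphi)$ and initial state $z$ then has the same high states as the network with parameters $(\hat A,\hat B_c)$ and initial state $\mathsf R_{2\varphi}z$. Both gradients transform by the isometry $\iota_\varphi$.

This change of $z$ leaves $\widetilde F_\infty$ unchanged. In (3) it affects only $w_1$, which changes by $2\varphi\mathsf Jx$. By (14) and (15), $f_1$ is unchanged. So (7) holds uniformly in $\varphi$. The forward estimate follows from Lemma A.1, since $ms\to0$. ∎

### A.6 The threshold and the main theorem

**Proof of Lemma 3.2.** We have $S_t(0,\eta)=\langle\eta,P_1\eta\rangle$, so $\operatorname{Sym}P_1\succ0$ is necessary for $t_*<\infty$. If it holds, the term $t^2\|A_*^{-\top}\xi\|^2$ absorbs the cross terms for large $t$, so it is also sufficient.

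Since $S_t$ increases with $t$, it is positive definite for $t>t_*$. Suppose $S_t\succeq0$ for some $0<t<t_*<\infty$, and take $t'\in(t,t_*)$. Then $S_{t'}(\zeta)>0$ if $\xi\ne0$, and also if $\xi=0$ and $\eta\ne0$. Thus $S_{t'}\succ0$, contradicting the definition of $t_*$.

For $d\ge3$, use $\xi$ and $u=\xi+\eta$ as independent variables. Then

$$
S_t=t^2\|A_*^{-\top}\xi\|^2+\langle u,P_1u\rangle+\langle u,(P_0-P_1)\xi\rangle .
$$

The last two terms have minimum $-\frac14\|(\operatorname{Sym}P_1)^{-1/2}(P_0-P_1)\xi\|^2$ over $u$. This gives the formula for $t_*$. ∎

**Proof of Theorem 3.3(i).** Proposition 3.1 gives

$$
(\beta/s)^2D_m=S_t(\zeta)+\langle\mathbf b,\zeta\rangle+O\big((m^{-1}+\|n\|)(1+\|\zeta\|)^2\big).\tag{19}
$$

The forms $S_t$ are uniformly positive definite on $\Omega$. For small $\delta$ and large $m$, the right side is therefore positive whenever $\|\zeta\|\ge R$, for a large fixed $R$. By (6), this includes all points with $\|n\|\ge K_0s$, for $K_0$ large.

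On $\|\zeta\|\le R$ we have $\|n\|=O(s)$, so the error in (19) is $O(1/m)$. Completing the square writes the main term as

$$
S_t\big(\zeta+\tfrac12S_t^{-1}\mathbf b\big)-\tfrac14\langle\mathbf b,S_t^{-1}\mathbf b\rangle .
$$

By (A4), the subtracted constant is bounded below on $\Omega$. This proves the inclusion between the two dilates.

The map $n\mapsto\zeta$ is block triangular in the variables $(U+V,V)$. Hence

$$
\mathrm dn=\frac{s^\nu\,\mathrm d\zeta}{|\det H|\,|\det Q_{\mathrm F}|}.\tag{20}
$$

The event in (10) lies in $\{\|\zeta\|\le R\}$. There, the rescaled gradients converge uniformly to $G_{\mathrm F}$ and $G_{\mathrm T}$.

Choose $\lambda>0$ with $P_1+\lambda\,\mathrm{Id}$ invertible, and put

$$
\zeta_\lambda=\big(0,\ -(P_1+\lambda\,\mathrm{Id})^{-1}b\big).\tag{21}
$$

At this point, $G_{\mathrm T}=-\lambda G_{\mathrm F}\ne0$. So the open set $\mathcal E_{t,\tau}$ is nonempty, and $\Lambda_\tau>0$. The polynomial

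$$
\langle G_{\mathrm F},G_{\mathrm T}\rangle^2-\tau^2\|G_{\mathrm F}\|^2\|G_{\mathrm T}\|^2
$$

is nonzero at $\zeta_\lambda$, so its zero set has measure zero. Off that set, the indicator of the event converges to the indicator of $\mathcal E_{t,\tau}$. Dominated convergence with (5) and (20) proves (10).

For $\tau=0$, the two dilates differ in volume by $O(1/m)$. A Lipschitz density varies by $O(s)$ across each of them. This gives the stated rate. ∎

**Proof of Theorem 3.3(ii).** Let $Ln=(H(U+V),Q_{\mathrm F}V)$, which is an invertible linear map. Multiplying (19) by $s^2$ gives

$$
\beta^2D_m=S_t(Ln)+O(\|n\|^3)+o(1)
$$

uniformly on $\mathcal U$ as $m\to\infty$. At the given interior point $\gamma_0$, choose $n_0$ with $S_t(Ln_0)<0$. Scale $n_0$ down until three conditions hold: the quadratic term dominates the cubic error, $\|n_0\|<\delta$, and $\rho$ is bounded below near $\theta(\gamma_0,n_0)$. Then $D_m<0$ on a fixed open neighborhood of that point for all large $m$. This neighborhood has positive probability. ∎

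**Proof of Theorem 3.3(iii).** Take $\alpha=\beta=1$ and $\varphi=0$. Write $g_{\mathrm T,m}+\lambda g_{\mathrm F,m}=(k_A,k_B)$, and define

$$
\Xi_m(n)=\big(\Pi_{\mathcal T}(A_*^\top k_A),\ \Pi_{\mathcal V}k_B\big)\in\mathcal T\times\mathcal V .
$$

Lemma A.2 gives $\Xi_m(0)=O(s)$. Lemma A.1 and (18) give $D\Xi_m(n)=L_\lambda+O((3/4)^m+\|n\|)$, where

$$
L_\lambda n=\Big((1+\lambda)H(U+V),\ \ \Pi_{\mathcal V}(P_0+\lambda\,\mathrm{Id})H(U+V)+(P_1+\lambda\,\mathrm{Id})Q_{\mathrm F}V\Big).
$$

This operator is invertible. For large $m$, the map $n\mapsto n-L_\lambda^{-1}\Xi_m(n)$ is therefore a $1/2$-contraction of a fixed small ball about zero into itself. So $\Xi_m$ has a unique zero $n_m$ in that ball, and $n_m=O(s)$.

By (7), the rescaled coordinate of $n_m$ is $\zeta_\lambda+O(1/m)$. Both gradients are thus nonzero, and their angle is $\pi-O(1/m)$. This proves the cosine estimate.

To obtain exact opposition, use scale invariance in $A$ and in each copy $B_c$:

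$$
\langle k_A,A_*(\mathrm I+U)\rangle=0,\qquad\langle k_B,\mathrm I+V\rangle=0 .
$$

At $n_m$, the matrix $A_*^\top k_A$ is a multiple of $\mathrm I$. Since $\operatorname{tr}U=0$, the first identity forces $k_A=0$. If $d\ge3$, the same argument gives $k_B=0$.

In the symmetric planar case, conjugation by $\operatorname{diag}(1,-1)$ preserves the ball and commutes with $\Xi_m$. Uniqueness makes both blocks of $n_m$ diagonal. By the same symmetry $k_B$ is diagonal. Since $\Pi_{\mathcal V}k_B=0$, it is a multiple of $\mathrm I$, and so it vanishes.

Changing $\alpha$ and $\beta$ only rescales the blocks $k_A$ and $k_B$, so they remain zero. ∎

### A.7 Proof of Theorem 3.4

The correction removes $b$ from $G_{\mathrm T}$. Put $\epsilon=(m^{-1}+\|n\|)(1+\|\zeta\|)$. By (7),

$$
(\beta/s)^2\langle g_{\mathrm F,m},g_{\mathrm{corr},m}\rangle=S_t(\zeta)+O(\epsilon\|\zeta\|+\epsilon^2).
$$

Uniform positivity of $S_t$ shows that a nonpositive value forces $\|\zeta\|=O(\epsilon)$. For small $\delta$ and large $m$, this implies $\|\zeta\|\le1$. Then $\|n\|=O(s)$, and hence $\|\zeta\|=O(1/m)$. By (20), the probability is $O((s/m)^\nu)=O(p^\nu)$. ∎

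## B Proofs for the Task Families

### B.1 Proof of Proposition 4.1

For $A_*=\mathrm I$, we have $\Gamma=C\,\mathrm{Id}$ and $Q_c=Q_1$ for all $c$. Also $w_c=0$ for $c\ge2$. This gives the formulas for $P_0$, $P_1$ and $b$. The form $S_t=t^2\|\xi\|^2+r_C\|\xi+\eta\|^2$ is positive definite for every $t>0$, so $t_*=0$.

Make the volume-preserving substitution $u=\Pi_{\mathcal V}\xi+\eta$. The ellipsoid becomes

$$
t^2\|\Pi_{\mathcal V}\xi\|^2+(t^2+r_C)\|\xi-\Pi_{\mathcal V}\xi\|^2+r_C\|u-f_1/2\|^2<r_C\|f_1\|^2/4 .
$$

The middle term is absent for $d\ge3$ and involves one dimension for $d=2$. Multiplying the semiaxes gives the volume. ∎

### B.2 Proof of Theorem 4.2(a)

We first construct the required moments as a linear functional on vector fields, and then realize that functional by a target. Let $\mathcal W_0$ be the span of the tangent fields $\Pi_xVx$ and $\langle x,Vx\rangle\Pi_xVx$, as $V$ ranges over all matrices. This space is finite-dimensional.

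**Prescribing the curvature.** Let $Z=\mathrm I-\mathbf 1\mathbf 1^\top/d+Z'$, where $Z'$ is skew-symmetric with zero row sums. For $d=2$, take $Z'=0$. For $d\ge3$, choose $Z'$ with every off-diagonal entry nonzero. This is possible because each entry is a nonzero linear functional on the space of such matrices, as a unit circulation around a triangle of indices shows. All row and column sums of $Z$ vanish.

Choose unit vectors $x^{(1)},\dots,x^{(d)}$ with positive entries whose entrywise squares $q^{(k)}$ form a basis of $\mathbb R^d$. Write $Z=\sum_ku^{(k)}q^{(k)\top}$. Since $\mathbf 1^\top Z=0$, the entries of each $u^{(k)}$ sum to zero. The vector with entries $a^{(k)}_i=u^{(k)}_i/x^{(k)}_i$ is therefore tangent at $x^{(k)}$. For $v\in\mathcal W_0$, define

$$
\mathcal L(v)=2^{-d}\sum_E\sum_{k=1}^d\big\langle Ea^{(k)},\ v(Ex^{(k)})\big\rangle,
$$

where $E$ ranges over the diagonal sign matrices.

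Averaging over signs keeps only the terms whose indices pair up. Thus

$$
\mathcal L(\Pi_xVx)=\sum_iV_{ii}(Z\mathbf 1)_i=0 .
$$

For traceless $V$, the same averaging gives

$$
\mathcal L\big(\langle x,Vx\rangle\Pi_xVx\big)=\sum_iV_{ii}^2+\sum_{i<j}(V_{ij}+V_{ji})(Z_{ij}V_{ij}+Z_{ji}V_{ji}).\tag{22}
$$

For $d\ge3$, each summand in the second sum is a product of two independent linear forms, because $Z_{ij}\ne Z_{ji}$. For $d=2$ and symmetric $V$, that sum is $-2V_{12}^2$. In both cases, (22) is nondegenerate on $\mathcal V$.

**Prescribing the finite-depth term.** Regard $w_1$ as a function of $x$. It is real analytic on the sphere with $-z$ removed. Let

$$
v_*(x)=\langle z,w_1\rangle\Pi_xz-\langle x,z\rangle^2w_1,
$$

so that $\langle f_1,zz^\top\rangle=\frac12\mathbb E\langle a_1,v_*\rangle$.

For a unit vector $u\perp z$, let $x=-\cos\vartheta\,z+\sin\vartheta\,u$ with $\vartheta\downarrow0$. Then $w_1\to\pi u$ and $v_*\to-\pi u$. Hence $v_*$ has no limit at $-z$, and it does not belong to $\mathcal W_0$. Extend $\mathcal L$ to $\mathcal W=\mathcal W_0\oplus\mathbb Rv_*$ by setting $\mathcal L(v_*)=1$.

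**Constructing the target.** The fields in $\mathcal W$ are analytic on a connected domain, and the support of the input has nonempty interior. So $\mathbb E\langle v(x),v'(x)\rangle$ is an inner product on $\mathcal W$. There is therefore $a\in\mathcal W$ with $\mathbb E\langle a,v\rangle=\mathcal L(v)$ for all $v\in\mathcal W$. For small $\epsilon>0$, set

$$
y(x)=\sqrt{1-\epsilon^2\|a(x)\|^2}\;x-\epsilon a(x).
$$

With $A_*=\mathrm I$, this gives $a_1=\epsilon a$. Condition (A1) holds because the support is compact and omits $-z$. The identity $\mathcal L(\Pi_xVx)=0$ gives (A2). Equation (22) makes $Q_{\mathrm F}=CQ_1$ invertible on $\mathcal V$. The identity $\langle f_1,zz^\top\rangle=\epsilon/2$ gives (A4).

Finally, $\langle Y,MY\rangle\to\mathbb E\|\Pi_xYx\|^2$ as $\epsilon\to0$. This limit is positive definite on $\mathcal T$, since a matrix with an open set of eigenvectors is scalar. So $H=C^2M$ is invertible for small $\epsilon$. ∎

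### B.3 Proof of Theorem 4.2(b)

The integrand of $\Phi$ and its derivatives in $W$ are jointly continuous in $W$ and the sample. Weak convergence of tasks therefore implies $C^2$ convergence of $\Phi$ near $\mathrm I$.

For the original task, $\mathrm I$ is a nondegenerate critical point of $\Phi$ restricted to $\{\det W=1\}$. Each nearby task thus has a unique critical point $W_*$ near $\mathrm I$ on this hypersurface, and $W_*$ varies continuously. By scale invariance it is also an unrestricted critical point. Let $A_*$ be its principal $C$-th root.

Condition (A1) persists because $\|x+z\|\ge c_0$ and $A_*$ is close to $\mathrm I$. Every quantity in (3) is the expectation of a jointly continuous function of $A_*$ and the sample. Hence (A3), (A4) and $\operatorname{Sym}P_1\succ0$ persist.

For fixed $t$, both positive definiteness of $S_t$ and the existence of a negative value are open conditions. Lemma 3.2 now shows that $t_*$ is continuous. The original task has $t_*=0$, so $t_*<\min_\Omega\beta/\alpha$ on a neighborhood of it. ∎

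### B.4 Proof of Theorem 4.2(c)

Suppose that $t_*=0$. Then $S_0\succeq0$. In the independent variables $u=\xi+\eta\in\mathcal T$ and $\eta\in\mathcal V$,

$$
S_0=\langle u,P_0u\rangle+\langle u,(P_1-P_0)\eta\rangle .
$$

This expression is affine in $\eta$, so nonnegativity forces $P_1=P_0$ on $\mathcal V$. Applying this to $Q_{\mathrm F}V$ gives

$$
Q_{\mathrm F}=\Gamma^*Q_1 .\tag{23}
$$

The identity holds on all matrices, because both sides vanish on $\mathcal V^\perp$.

Work in an orthonormal eigenbasis of $A_*$, with eigenvalues $\lambda_i>0$. The operator $\Gamma$ multiplies the $(i,j)$ entry by $\Sigma(\lambda_j/\lambda_i)$, where $\Sigma(\varrho)=1+\varrho+\dots+\varrho^{C-1}$ is strictly increasing on $(0,\infty)$. In particular, $\Gamma$ is self-adjoint. Since $Q_{\mathrm F}$ and $Q_1$ are self-adjoint, (23) shows that $Q_1$ commutes with $\Gamma$ and preserves its eigenspaces.

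Because $A_*\ne\mathrm I$ and $\det A_*=1$, some eigenvalue ratio $\varrho$ exceeds one. Transposition exchanges the eigenspaces of $\Gamma$ for $\Sigma(\varrho)$ and $\Sigma(1/\varrho)$. Let $V\ne0$ lie in the first of them. By (3), the quadratic forms of $Q_1$ and $Q_{\mathrm F}$ vanish at the skew matrix $V-V^\top$. Hence

$$
\begin{aligned}
\langle V,Q_1V\rangle+\langle V^\top,Q_1V^\top\rangle&=0,\\
\Sigma(\varrho)\langle V,Q_1V\rangle+\Sigma(1/\varrho)\langle V^\top,Q_1V^\top\rangle&=0 .
\end{aligned}
$$

Both terms must vanish. Thus the self-adjoint operator $Q_1$ has zero quadratic form on two invariant subspaces, and so it is zero on them. By (23), $Q_{\mathrm F}(V+V^\top)=0$. But $V+V^\top$ is a nonzero element of $\mathcal V$, which contradicts (A3). Therefore $t_*>0$.

To produce such tasks, start from the construction in Appendix B.2. Choose a symmetric positive definite $A\ne\mathrm I$ close to $\mathrm I$ with $\det A=1$, and put $W=A^C$. Define

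$$
a'(x)=\epsilon\|Wx\|\,W^{-\top}a(x),\qquad y(x)=\sqrt{1-\|a'(x)\|^2}\,N(Wx)-a'(x).
$$

Since $a'(x)\perp Wx$, the target is a unit vector. For the reference $A$, the vector $a_1$ is again $\epsilon a$. Thus

$$
W^\top\nabla\Phi(W)=\mathbb E[a_1x^\top]=0 .
$$

This task tends to the original one as $A\to\mathrm I$. Part (b) gives $A_*=A$ and $t_*<\infty$, and the preceding argument gives $t_*>0$. By continuity, $0<t_*<\infty$ on a neighborhood of this task. ∎

### B.5 Proof of Corollary 4.3

Take $A_*=\mathrm I$. Condition (A1) follows from $a_0<\pi$. We have $a_1=\sigma\mathsf Jx$ and $w_1=-X\mathsf Jx$. Symmetry gives $\mathbb E\sigma=\mathbb E[\sigma\cos2X]=0$. Hence $\nabla\Phi(\mathrm I)=\mathsf J\,\mathbb E[\sigma xx^\top]$ vanishes exactly when $\mathbb E[\sigma\sin2X]=0$.

We evaluate (3) with the angular fields of Anonymous (2026, Appendix A.4). Let

$$
\mathsf T=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf S=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
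$$

The matrices $\mathsf J,\mathsf T,\mathsf S$ are orthogonal and have squared norm two. For $Y=y_R\mathsf J+y_T\mathsf T+y_S\mathsf S$, put

$$
v(X)=\langle\mathsf Jx,Yx\rangle=y_R+y_T\cos2X+y_S\sin2X .
$$

Then $v'=-2\langle x,Yx\rangle$, and the matrix $\exp Y$ moves the angle $X$ by $v+\frac12v'v+O(\|Y\|^3)$. At a critical point, the parametrizations $\exp Y$ and $\mathrm I+Y$ have the same Hessian. Using parity and (12), we obtain

$$
\begin{aligned}
\langle Y,MY\rangle&=\mathbb E[\chi v^2+\sigma v'v]=(y_R,y_T)M_2(y_R,y_T)^\top+(K+J)y_S^2,\\
\langle Y,Q_1Y\rangle&=2\,\mathbb E[\sigma v'v]=2J(y_S^2-y_T^2),\\
f_1&=\tfrac12\,\mathbb E\big[\sigma X(\sin2X\,\mathsf T-\cos2X\,\mathsf S)\big]=-\tfrac14B_0\mathsf S .
\end{aligned}
$$

Therefore

$$
\det H=\tfrac18C^6(K+J)\det M_2,\qquad|\det Q_{\mathrm F}|=C^2J^2,\qquad\|f_1\|=\frac{|B_0|}{2\sqrt2}.
$$

This verifies (A3) and (A4). Inserting these values, (5), Proposition 4.1 and $\omega_5=8\pi^2/15$ into (11) gives (13).

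For a nearby symmetric distribution, Theorem 4.2(b) gives $t_*<\infty$. The loss $\Phi$ is invariant under conjugation by $\operatorname{diag}(1,-1)$, so its locally unique critical point is diagonal. Hence $A_*$ is diagonal with positive entries. It equals $\mathrm I$ exactly when $\mathbb E[\sigma\sin2X]=0$. In that case Proposition 4.1 gives $t_*=0$, and otherwise Theorem 4.2(c) gives $t_*>0$. ∎
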